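# Information-Geometric Optimization as Annealing: Maximal Diversity from Ranks, and a Threshold for Losing Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-geometric optimization (IGO) moves a probability distribution along a natural gradient computed from the ranks of sampled points. Two claims have accompanied it from the start: that it gives up as little diversity as possible, and that it can follow several valleys in one run. The first was proved only for an infinitesimal first step, and the second rested on an experiment. We analyze both over whole runs, on a hypercube of large dimension $d$.

The first claim holds in a strong form. Let the objective be an increasing function of a bounded-degree energy satisfying a mild arithmetic condition, and let the model be the Boltzmann machine with the same interactions. On any bounded range of inverse temperatures free of phase transitions, the IGO flow stays within bounded Kullback–Leibler divergence of the Gibbs distributions. Its entropy is therefore within a constant of the largest entropy compatible with its mean energy. Finite-sample algorithms, including the cross-entropy method, do the same up to an explicit error. On lattices and planar graphs, a block model comes within $\varepsilon d$ of maximal entropy and of minimal energy in $O(d\ln^4 d)$ evaluations, with no assumption on phase transitions.

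The second claim has a sharp threshold. In the original two-optimum experiment, taken to high dimension, the flow gives mass $1/2+o(1)$ to each optimum if the selection quantile exceeds $1/2$. Below $1/2$, as in the experiment, one optimum has exponentially small probability at all times.

## 1. Introduction

An optimizer that samples from a probability distribution must concentrate this distribution on good points. Anything else it discards is lost to the rest of the search. This trade-off has an exact benchmark: among all distributions with a given mean energy $g$, the Gibbs distribution $G_\beta\propto e^{-\beta g}$ has the largest entropy. An ideal optimizer would follow the curve $\beta\mapsto G_\beta$, as annealing does.

Methods that use the *values* of $g$ can follow this curve exactly. This is true of Boltzmann selection with a suitable factorization (Mühlenbein et al., 1999). It is also true of the natural gradient flow of $\mathbb E g$ in an exponential family whose statistics span $g$ (Malagò et al., 2011; see Müller et al., 2024, for rates and limits).

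Many algorithms in use see only *ranks*. Ollivier et al. (2017) unified them as information-geometric optimization and made two claims about diversity. The first is that IGO loses as little of it as possible. They prove this to first order at time $0$ (their Proposition 2), and point out that nothing is guaranteed later. The second is that a multimodal model lets IGO reach several optima at once. The evidence is an experiment in dimension $40$ (their Appendix B).

Rank weights are a nonlinear and time-dependent function of $g$, and generally lie outside the span of the model's statistics. Each step can therefore leave the Gibbs curve, and a run lasts for a time of order $\sqrt d$. Known results for rank-based updates include monotone improvement (Akimoto and Ollivier, 2013), convergence of a factorized infinite-population model on a class of decomposable functions (Zhang, 2004), and conditional convergence of Gaussians on quadratics (Kimura and Akimoto, 2026). None of them bounds the entropy. Mahnig and Mühlenbein (2001) observed that truncation selection behaves like a suitably scheduled Boltzmann selection. Doerr and Krejca (2023) found experimentally that a bivariate model can represent exponentially many optima almost ideally.

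We prove that in high dimension IGO *is* an annealing process (Theorem 4). It uses neither the values of $g$ nor a temperature, yet it follows the Gibbs curve. For the flow, the entropy lost in comparison with the best possible distribution is $O(1)$, out of a total of order $d$ (Corollary 5). The model need not factorize. The hypothesis is that the partition function has no complex zeros near the Gibbs curve, and we verify it for three classes of problems (Proposition 6). For block models this hypothesis is not needed (Theorem 7).

We then determine the high-dimensional outcome of the two-optimum experiment, with its original model and initialization, for every selection quantile other than $1/2$ (Theorem 8). Mode collapse has been studied for other dynamics in variational inference (Soletskyi et al., 2024). Here it is caused by the ranking.

Several tools are borrowed. That regression on Gaussian variables recovers the direction of a single-index function is due to Brillinger (1982). Covariance bounds from zero-free regions appear in Alimohammadi et al. (2021) and Chen et al. (2021). Our estimate of characteristic functions follows Dobrushin and Tirozzi (1977), and the passage from $\ell^2$ to $\ell^r$ with $r>2$ is the device of Meyers (1963).

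Section 2 describes the problems and algorithms. Section 3 states the annealing theorem, and Section 4 applies it to explicit families. Section 5 treats two distant optima. Appendix A contains further discussion and Appendix B the proofs.

## 2. Problem and Algorithm Description

### 2.1 Local Objective Functions

The search space is $\{-1,1\}^d$, and $x_S=\prod_{i\in S}x_i$. Fix a constant $K\ge2$. Let $\mathcal S$ be a collection of nonempty subsets of $\{1,\dots,d\}$, each of size at most $K$, such that every index lies in at most $K$ of them.

**Definition 1 (Local and aperiodic energies).** The energy $g=\sum_{S\in\mathcal S}\gamma_Sx_S$ is *local* if $\|\gamma\|_\infty\le K$ and $\|\gamma\|_2^2\ge d/K$. Put
$$D_ig=\sum_{S\ni i}\gamma_Sx_{S\setminus i},\qquad \mathcal D(\xi)=\sum_i\max_x\sin^2(\xi D_ig(x)).$$
The energy is *aperiodic* if there is $h\ge d^{-1/2}$ such that

1. either $h=d^{-1/2}$, or all values of $g$ are congruent modulo $h$;
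2. $\mathcal D(\xi)\ge\ln^2d$ for $K^{-2}\le\xi\le\pi/h$.

Throughout Sections 3 and 4, the objective $f$ to be minimized is an arbitrary strictly increasing function of a local, aperiodic energy $g$.

Aperiodicity is mild. For large $d$ it holds with $h=1$ if $g$ is integer-valued up to a constant and at least $\ln^3d$ variables can change $g$ by exactly $1$. It also holds for generic real coefficients (Appendix A.1). Some such condition is needed to recover $\gamma$ from ranks: the energies $\varepsilon x_1+2(x_2+\dots+x_d)$, $0<\varepsilon<2$, all give the same ranking.

### 2.2 The IGO Flow and IGO Algorithms

The model is the Boltzmann machine with statistics $T=(x_S)_{S\in\mathcal M}$, for some $\mathcal M\subset\mathcal S$:
$$P_\theta(x)=e^{\sum_S\theta_Sx_S}/Z(\theta),\qquad\theta\in\mathbb R^{\mathcal M}\subset\mathbb R^{\mathcal S}.$$
Write $\bar T=\mathbb E_\theta T$, and let $I=\operatorname{Cov}_\theta(T,T)$ be the Fisher matrix.

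The selection scheme is a non-increasing function $w:[0,1]\to[-K,K]$. The weight $W(x)$ is the average of $w$ over the interval $[P_\theta(f<f(x)),\,P_\theta(f\le f(x))]$. The *IGO flow* is
$$\dot\theta=I^{-1}\operatorname{Cov}_\theta(T,W).\tag{1}$$

An *IGO algorithm* draws $N\ge2$ samples $x^1,\dots,x^N$ from $P_\theta$. The $k$-th best receives weight $w((k-\frac12)/N)/N$, and ties are averaged. Call these weights $\hat w_i$, and put $\Delta=\sum_i\hat w_i(T(x^i)-\bar T)$. A step of duration $\delta t\le1$ is one of
$$\theta\leftarrow\theta+\delta t\,I^{-1}\Delta,\tag{2}$$
$$\bar T\leftarrow\bar T+\delta t\,\Delta.\tag{3}$$
Update (3) includes IGO-ML and the cross-entropy method (Ollivier et al., 2017, Theorem 12). All runs start at $\theta=0$.

If ties are broken at random, the quantiles of the samples are independent and uniform. Hence $\mathbb E\Delta=\operatorname{Cov}_\theta(T,W)$, where $W$ is now built from the non-increasing function
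$$w_N(u)=\mathbb E\,w\big((\mathrm{Bin}(N-1,u)+\tfrac12)/N\big).$$
For an algorithm, $W$ always refers to $w_N$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The *selection intensity* is $\iota=-\int_0^1w\,\Phi^{-1}$, with $w_N$ in place of $w$ for an algorithm. We assume $\iota\ge1/K$. Sampling noise is measured by
$$\nu=\sqrt d\,\ln^3d\cdot\delta t/N,$$
with $\nu=0$ for the flow.

### 2.3 Gibbs Distributions and Phase Transitions

The Gibbs distribution is $G_\beta=P_{-\beta\gamma}$. We express the absence of phase transitions through zeros of $Z$, in the spirit of Dobrushin and Shlosman (1987).

**Definition 2.** A point $\theta\in\mathbb R^{\mathcal S}$ is *$\rho$-regular* if $Z(z)\ne0$ for all $z\in\mathbb C^{\mathcal S}$ with $\|z-\theta\|_\infty\le\rho$. The energy has *no phase transition up to $B$* if $-\beta\gamma$ is $\rho$-regular for all $\beta\in[0,B]$.

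The numbers $K$, $B$ and $\rho\le1$ are fixed, and $d$ is large. Constants $c,C>0$ and the symbols $O$, $o$, $\asymp$ depend only on the fixed numbers.

## 3. IGO as Annealing

### 3.1 Ranks Act Linearly

The main estimate says that, as seen by any one statistic, the rank weight is a multiple of the energy.

**Proposition 3 (Linearization of ranks).** Let $\theta$ be $\rho$-regular with $\|\theta\|_\infty\le C$. Put $\sigma^2=\operatorname{Var}_\theta g$ and $\lambda=-\operatorname{Cov}_\theta(g,W)/\sigma^2$. Then $\sigma^2\asymp d$, $\lambda\sigma=\iota+o(1)$, and for all $S\in\mathcal S$,
$$\operatorname{Cov}_\theta(x_S,W)=-\lambda\operatorname{Cov}_\theta(x_S,g)+O(1/d).\tag{4}$$

The proof is in Appendix B.2. When $\mathcal M=\mathcal S$, the inverse Fisher matrix turns the main term of (4) into exactly $-\lambda\gamma$. The direction of motion is thus independent of $\theta$, which prevents errors from being amplified.

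### 3.2 Maximal Diversity over a Whole Run

**Theorem 4 (IGO anneals).** Suppose that $g$ has no phase transition up to $B$, and let $\mathcal M=\mathcal S$. Consider one of the following:

- the flow (1);
- algorithm (2) with $\sqrt d\ln^4d\le N/\delta t\le d^K$;
- algorithm (3) with $d\le N/\delta t\le d^K$.

With probability at least $1-1/d$, there is an increasing function $\beta_t$, starting at $0$ and first reaching $B$ at a time $t_B\le C\sqrt d$, such that for all $t\le t_B$,
$$\|\theta^t+\beta_t\gamma\|_\infty=o(1),\qquad\|\theta^t+\beta_t\gamma\|_2^2\le C(1+\nu d),\tag{5}$$
$$\int_0^{\beta_t}\sqrt{\operatorname{Var}_{G_b}g}\;db=(\iota+o(1))\,t.\tag{6}$$

The proof is in Appendix B.3. Equation (6) is the annealing schedule of constant thermodynamic speed (Salamon et al., 1988). To leading order, the selection scheme sets this speed and has no other effect.

**Corollary 5 (Maximal diversity).** In the situation of Theorem 4, let $\mathcal E=C(1+\nu d)$. For all $t\le t_B$:

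1. $\mathrm{KL}(P_{\theta^t}\|G_{\beta_t})\le\mathcal E$, and $P_{\theta^t}(A)\ge e^{-\mathcal E}G_{\beta_t}(A)^2$ for every set $A$.
2. Every distribution $P$ on $\{-1,1\}^d$ with $\mathbb E_Pg\le\mathbb E_{\theta^t}g$ satisfies $\operatorname{Ent}P\le\operatorname{Ent}P_{\theta^t}+\mathcal E$.
3. At time $t_B$, $\ \mathbb E_{\theta^t}g\le\min g+(d\ln2+\mathcal E)/B$.

Statement 2 is the global form of the first diversity claim. The competitor $P$ is arbitrary and need not belong to the model.

A run uses $O(\sqrt d\,N/\delta t)$ evaluations of $f$. So $O(d^2\ln^3d)$ evaluations give an entropy loss $O(1)$. With algorithm (2), $O(d\ln^4d)$ evaluations give a loss $o(d)$, even with $N=2$.

## 4. Explicit Families of Problems

### 4.1 Energies without Phase Transitions

**Proposition 6.** The hypothesis of Theorem 4 holds in the following cases, with $\rho$ depending only on $K$ and $B$.

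1. *High temperature.* The energy is any local energy, and $B\le c(K)$.
2. *Chains.* The number $B$ is arbitrary, and the variables can be ordered so that every $S\in\mathcal S$ has diameter at most $K$.
3. *Weighted matchings.* The number $B$ is arbitrary. The variables $y_e=(1+x_e)/2$ are indexed by the edges of a simple graph, $\mathcal S$ consists of the edges and the pairs of adjacent edges, and up to a constant
$$g=-\sum_ec_ey_e+p\sum_{e\sim e'}y_ey_{e'},\qquad p\ge0.$$

These facts are of a classical kind; for the third, compare Bencs et al. (2021). Appendix B.5 proves them in the form needed here.

The second case contains concatenated traps and spin glasses on strips, which can have exponentially many local optima. In the third, the minimizers are the maximum-weight matchings when $p>\max c_e$, and the graph may be any bounded-degree graph. In both cases $B$ can be as large as we like, so IGO comes within any prescribed $\varepsilon d$ of the global optimum.

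### 4.2 Block Models on Lattices and Planar Graphs

Partition the variables into blocks of size at most a fixed $L$. The *block model* takes for $\mathcal M$ all nonempty subsets of blocks, and we enlarge $\mathcal S$ to contain them. Its distributions are products of arbitrary positive distributions on the blocks. Constants may now depend on $L$.

**Theorem 7 (No assumption on phase transitions).** Suppose that at most $\varepsilon d$ terms of $g$ meet more than one block, and fix any $B$. Run the flow, or algorithm (2) or (3) with $\sqrt d\ln^4d\le N/\delta t\le d^K$, on the block model. With probability at least $1-1/d$, there is an increasing $\beta_t$, starting at $0$ and reaching $B$ at a time $t_B\le C\sqrt d$, such that for $t\le t_B$,
$$\mathrm{KL}(P_{\theta^t}\|G_{\beta_t})\le\mathcal E:=4K^2B\varepsilon d+o(d).$$
Statements 2 and 3 of Corollary 5 hold with this $\mathcal E$.

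For every $\varepsilon>0$, such a partition exists with $L$ independent of $d$ on grids of fixed dimension and on bounded-degree planar graphs (Lipton and Tarjan, 1980). On these graphs, choose first $B$ large and then $\varepsilon$ small. The cross-entropy method then finds a near-optimal solution of every local, aperiodic instance, spin glasses included, and has near-maximal entropy throughout. It uses $O(d\ln^4d)$ evaluations and polynomial time.

## 5. Two Distant Optima and Restricted Boltzmann Machines

The experiment of Ollivier et al. (2017, Appendix B) minimizes $f(x)=\min(\|x-y\|_1,\,d-\|x-y\|_1)$ on $\{0,1\}^d$. The optima are $y$ and its complement. The model has one hidden bit $H$,
$$P(x,H)\propto\exp\Big(\sum_ia_ix_i+bH+H\sum_iJ_ix_i\Big),$$
and the Fisher metric is that of the joint distribution. The initialization is
$$J_i\sim\mathcal N(0,1/d),\qquad b=-\tfrac12\sum_iJ_i,\qquad a_i=-\tfrac12J_i+\mathcal N(0,0.01/d^2).$$
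The selection scheme is $w(u)=\mathbf 1_{u\le q}$. The experiment has $q=1/5$ and $d=40$.

**Theorem 8 (Threshold for keeping both optima).** Fix $q\in(0,1)$. As $d\to\infty$, with probability $1-o(1)$ over the initialization, the IGO flow behaves as follows.

1. If $q>1/2$, the law of $x$ converges as $t\to\infty$ to a distribution on the two optima, and each has mass $1/2+o(1)$.
2. If $q<1/2$, one optimum has probability at most $e^{-cd}$ at every time $t\ge0$. The other has probability at least $1-e^{-cd}$ for all large $t$.

The proof is in Appendix B.6. The model is a mixture of two product distributions that face the same selection threshold. If a fraction $\Phi(z)$ of a component passes the threshold, the component advances by $\phi(z)$ standard deviations per unit time. A small lead therefore grows at the rate
$$\phi'(z_q)=-z_q\phi(z_q),\qquad z_q=\Phi^{-1}(q),$$
which is positive exactly when $q<1/2$.

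Divided by $2d$, this is also the rate at which an isotropic Gaussian widens on a linear function (Ollivier et al., 2017, Appendix C.4). So the quantiles that protect Gaussian IGO from premature convergence are those that make this model drop an optimum.

## 6. Summary and Conclusion

- In the absence of phase transitions, IGO on a local Boltzmann machine follows the Gibbs curve at constant thermodynamic speed. Rank invariance costs the flow only a bounded amount of entropy.
- Finite-sample algorithms inherit this property with an explicit error. On lattices and planar graphs, block models give an approximate version at every fixed temperature.
- Two distant optima behave differently. In the original experiment, taken to high dimension, both survive when $q>1/2$ and one is lost when $q<1/2$.

## Appendix A. Further Discussion and Perspectives

### A.1 Generic Coefficients Are Aperiodic

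Let $|\mathcal S|\ge d/K$, and let the $\gamma_S\in[-K,K]$ be independent with bounded densities. Choose $cd$ variables that occur in $g$, no two in a common term. The numbers $D_ig(1,\dots,1)$ are then independent and bounded, with bounded densities. So $\mathbb E\sin^2(\xi D_ig)\ge c$ for all $\xi\ge K^{-2}$. Hoeffding's inequality on a grid of $O(\sqrt d)$ values of $\xi$ gives $\mathcal D(\xi)\ge cd$ on $[K^{-2},\pi\sqrt d]$, with probability $1-e^{-cd}$.

### A.2 The Vanilla Gradient Does Not Anneal

Take $g=\sum\gamma_ix_i$, with half of the $\gamma_i$ equal to $1$ and half to $1/2$. By (4), the vanilla gradient flow is
$$\dot\theta_i=-\lambda\gamma_i/\cosh^2\theta_i+O(1/d).$$
When $\int\lambda\,dt=1$, this gives $\theta_i=-\Psi^{-1}(\gamma_i)+o(1)$, where $\Psi(s)=\int_0^s\cosh^2$. Since $\Psi^{-1}(1)<2\Psi^{-1}(1/2)$, the distribution is at divergence at least $cd$ from every Gibbs distribution. Its entropy loss is of order $d$.

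### A.3 Unknown Interactions

If $g$ is integer-valued up to a constant, its nonzero coefficients are at least $2^{-K}$ in size, and $\mathcal S$ need not be known. Let $x,x'$ be independent and uniform, and let $1\le|S|\le K$. Apply (4) at $\theta=0$, with $w(u)=1-2u$ and the collection $\mathcal S\cup\{S\}$:
$$\mathbb E\big[x_S\operatorname{sign}(f(x')-f(x))\big]=-\lambda\gamma_S+O(1/d).$$
By Hoeffding's inequality, $d\ln^2d$ pairs estimate all these means within $O((d\ln d)^{-1/2})$, with probability $1-o(1)$. Thresholding at $d^{-1/2}(\ln d)^{-1/4}$ then recovers the support of $\gamma$.

### A.4 What Remains Open

Our constants depend on $B$, so Theorems 4 and 7 give additive approximations and not exact optima. Theorem 4 assumes exact sampling and an exact Fisher matrix, and counts only evaluations of $f$. We do not know how the full Boltzmann machine behaves beyond a phase transition. Theorem 8 concerns the flow, leaves $q=1/2$ open, and makes no statement about $d=40$.

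## Appendix B. Proofs

### B.1 Estimates at Regular Points

The lemmas below and the proof of Proposition 3 use only that the sizes and degrees in $\mathcal S$ are bounded. They therefore apply to the enlarged collection of Section 4.2. Put $m=\nabla\ln Z$ and $\Sigma=\nabla^2\ln Z$ on $\mathbb C^{\mathcal S}$, so that $I$ is a principal submatrix of $\Sigma$. For a matrix, $\|\cdot\|_s$ is the operator norm on $\ell^s$.

**Lemma 9.** Let $\theta$ be $\rho$-regular with $\|\theta\|_\infty\le C$.

(a) $\|m(z)\|_\infty\le C$ when $\|z-\theta\|_\infty\le\rho/2$. For all $s\in[1,\infty]$, $\|\Sigma(\theta)\|_s\le C$ and $\|\partial_u\Sigma(\theta)\|_s\le C\|u\|_\infty$.

(b) $\Sigma(\theta)\succeq c\,\mathrm{Id}$. Also $|\mathbb E_\theta[x_Se^{i\xi g}]|\le Ce^{-c\mathcal D(\xi)}$ for all real $\xi$ and $S\in\mathcal S\cup\{\emptyset\}$.

(c) There is a constant $r>2$ such that $\|I^{-1}\|_s\le C$ for $2\le s\le r$.

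*Proof.* (a) Since $x_S=\pm1$,
$$Z(z+\zeta e_S)=Z(z)\,(\cosh\zeta+m_S(z)\sinh\zeta).$$
This does not vanish for $|\zeta|\le\rho/2$. So $m_S(z)$ avoids the image of the punctured disc under $-\coth$. That image contains the exterior of a disc, whence $|m_S(z)|\le C$. Cauchy's estimates in one and two directions give the matrix bounds for $s=\infty$. Symmetry gives $s=1$, and interpolation gives the rest.

(b) Call two variables neighbors if they lie in a common set of $\mathcal S$. Color the variables with $C$ colors, so that two of the same color are not neighbors and have no common neighbor. Since $\theta$ is bounded, any pattern on boundedly many spins has probability at least $c$ given all other spins. Given the spins outside a subset $J$ of one color class, the spins in $J$ are independent.

For $Y=\sum u_Sx_S$, conditioning in this way gives
$$\operatorname{Var}Y\ge c\sum_{i\in J}\mathbb E(D_iY)^2\ge c\sum_{i\in J}\sum_{S\ni i}u_S^2.$$
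The second inequality compares the law of the neighbors of $i$ with the uniform law. Summing over the color classes proves the first assertion.

For the second, choose a class carrying a fraction $c$ of $\mathcal D(\xi)$, and remove the elements of $S$ from it to get $J$. The same conditioning gives
$$|\mathbb E[x_Se^{i\xi g}]|\le\mathbb E\prod_{i\in J}\big(1-c\sin^2(\xi D_ig)\big).$$
The factors depend on disjoint sets of boundedly many spins. Given all other spins, the $i$-th factor has mean at most $1-c\max_x\sin^2(\xi D_ig)$. Integrate the factors one at a time.

(c) By (a) and (b), for $C$ large the matrix $A=\mathrm{Id}-I/C$ satisfies $\|A\|_2\le1-c$ and $\|A\|_\infty\le2$. The Riesz–Thorin theorem gives $\|A\|_s\le(1-c)^{2/s}2^{1-2/s}$. This is at most $1-c/2$ for $s$ close enough to $2$. Sum the Neumann series. ∎

The next lemma is a standard cluster expansion argument (Kotecký and Preiss, 1986).

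**Lemma 10.** If the spins split under $P_\theta$ into independent blocks of size at most $L$, then $\theta$ is $\rho$-regular for some $\rho=\rho(K,L)>0$.

*Proof.* Let $\|z\|_\infty\le\rho$ and $Y_S=e^{z_Sx_S}-1$, so that $|Y_S|\le2\rho$. Put $F(\mathcal A)=\mathbb E_\theta\prod_{S\in\mathcal A}(1+Y_S)$, so that $F(\mathcal S)=Z(\theta+z)/Z(\theta)$. Join two sets if they meet a common block. This graph has degrees at most some $D=D(K,L)\ge1$.

We show by induction on $|\mathcal A|$ that $|F(\mathcal A)/F(\mathcal A\setminus S)-1|\le1/2$ for $S\in\mathcal A$. Expanding the product,
$$F(\mathcal A)-F(\mathcal A\setminus S)=\sum_\Gamma\mathbb E\Big[\prod_{S'\in\Gamma}Y_{S'}\Big]F(\mathcal A\setminus\bar\Gamma).$$
Here $\Gamma\subset\mathcal A$ runs over connected sets containing $S$, and $\bar\Gamma$ is $\Gamma$ together with its neighbors. There are at most $(eD)^k$ such sets of size $k$. For each of them, the induction hypothesis gives $|F(\mathcal A\setminus\bar\Gamma)|\le2^{(D+1)k}|F(\mathcal A\setminus S)|$. Finally, $\sum_{k\ge1}(eD2^{D+2}\rho)^k\le1/2$ for small $\rho$. ∎

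### B.2 Proof of Proposition 3 (Linearization of Ranks)

Lemma 9 gives $\sigma^2=\gamma^\top\Sigma\gamma\asymp d$. Put $\bar g=\mathbb Eg$ and
$$R=x_S-m_S-b\,(g-\bar g),\qquad b=(\Sigma\gamma)_S/\sigma^2=O(1/d).$$
Then $\mathbb ER=\mathbb E[Rg]=0$. Moreover $R$ is a combination of $1$ and the $x_{S'}$ whose coefficients have absolute sum $O(1)$. In particular $|R|\le C$.

Equation (4) says that $\mathbb E[RW]=O(1/d)$. The weight $W$ is a bounded monotone function of $g$. So it suffices to prove that $F(y)=\mathbb E[R\,\mathbf 1_{g\le y}]$ is $O(1/d)$ uniformly in $y$.

*Fourier bounds.* Let $\chi(\xi)=\mathbb Ee^{i\xi g}$ and $\hat R(\xi)=\mathbb E[Re^{i\xi g}]$. By Lemma 9(b), both are at most $Ce^{-c\mathcal D(\xi)}$ in modulus. For $|\xi|\le K^{-2}$ we have $|\xi D_ig|\le1$, so
$$\mathcal D(\xi)\ge\tfrac12\xi^2\sum_i\max_x(D_ig)^2\ge\tfrac12\xi^2\|\gamma\|_2^2\ge cd\,\xi^2.$$

Near the origin, $\hat R(\xi)=\chi(\xi)\,\mathbb E_{\theta+i\xi\gamma}R$. The function $\zeta\mapsto\mathbb E_{\theta+\zeta\gamma}R$ is holomorphic and bounded for $|\zeta|\le\rho/2K$, by Lemma 9(a). It has a double zero at $0$. Hence $|\hat R(\xi)|\le C\xi^2e^{-cd\xi^2}$ for $|\xi|\le c$.

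For $c\le|\xi|\le\pi/h$, the bound on $\mathcal D$ above and aperiodicity show that $\chi$ and $\hat R$ are $O(e^{-c\ln^2d})$. Therefore
$$\int_{|\xi|\le\pi/h}\frac{|\hat R(\xi)|}{|\xi|}\,d\xi\le\frac Cd,\qquad\int_{|\xi|\le\pi/h}|\chi(\xi)|\,d\xi\le\frac C{\sqrt d}.\tag{7}$$

*Inversion.* If the values of $g$ are congruent modulo $h$, Fourier inversion on the lattice gives
$$|F(y)|\le\frac h{2\pi}\int_{|\xi|\le\pi/h}\frac{|\hat R(\xi)|}{|1-e^{i\xi h}|}\,d\xi\le\frac Cd.$$

Otherwise $h=d^{-1/2}$. The function $F$ has compact support, and its Fourier transform has modulus $|\hat R(\xi)/\xi|$. Fix an integrable random variable $\eta$ whose characteristic function is supported in $[-\pi,\pi]$. By (7), $|\mathbb EF(y-h\eta)|\le C/d$. Esseen's concentration inequality (Petrov, 1975, Chapter III) and (7) give
$$\sup_yP(y\le g\le y+h)\le Ch\int_{|\xi|\le1/h}|\chi|\le C/d.$$
So $|F(y)-F(y-h\eta)|\le C(1+|\eta|)/d$, and again $F=O(1/d)$.

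*The value of $\lambda$.* By Lemma 9(a), the derivative of $\zeta\mapsto\ln Z(\theta+\zeta\gamma)$ is $O(d)$ on a fixed disc. Thus
$$\ln\chi(\xi)=i\xi\bar g-\sigma^2\xi^2/2+O(d|\xi|^3)$$
for small $\xi$. It follows that $(g-\bar g)/\sigma$ tends to a standard normal variable, uniformly over the instances considered. Its variance is $1$, so its quantile function $Q$ tends to $\Phi^{-1}$ in $L^1[0,1]$. Finally, $\lambda\sigma=-\int_0^1wQ=\iota+o(1)$, with $w_N$ in place of $w$ for an algorithm. ∎

### B.3 Proof of Theorems 4 and 7 (Annealing)

Let $p(\theta)=I^{-1}\operatorname{Cov}_\theta(T,g)$. This is the coefficient vector of the projection of $g$ on the model in $L^2(P_\theta)$. It always lies in a convex set $\mathcal P$, as follows.

- In Theorem 4, $p=\gamma$. Take $\mathcal P=\{\gamma\}$, and $r$ as in Lemma 9(c).
- In Theorem 7, the projection of $x_S$ is, up to a constant, $\sum_jx_{S\cap B_j}\prod_{l\ne j}\mathbb Ex_{S\cap B_l}$, where the $B_j$ are the blocks. So $p$ lies in
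$$\mathcal P=\{p\in\mathbb R^{\mathcal M}:\|p\|_\infty\le K^2,\ \|p-\gamma\|_1\le2K^2\varepsilon d\}.$$
Here $I$ is block diagonal with bounded blocks, so Lemma 9(c) holds with $r=\infty$.

Put $\Omega=\{-\beta p:0\le\beta\le B,\ p\in\mathcal P\}$. Its points are $\rho$-regular, by hypothesis or by Lemma 10. Real points within sup-distance $\rho/2$ of $\Omega$ are $(\rho/2)$-regular. At these points, Proposition 3 and Lemma 9(c) give
$$I^{-1}\operatorname{Cov}(T,W)=-\lambda\,p(\theta)+e,\qquad\|e\|_s\le Cd^{1/s-1}\quad(s=2,r),\tag{8}$$
with $\lambda\asymp d^{-1/2}$.

Let $\beta_t$ be the integral of $\lambda$ over time, or the sum of $\lambda\,\delta t$ for an algorithm. Let $\bar p_t\in\mathcal P$ be the corresponding weighted average of $p(\theta)$, and put $\mathbf r_t=\theta^t+\beta_t\bar p_t$. Stop the run when $\beta_t\ge B$, or when $\theta^t$ is further than $\rho/4$ from $\Omega$. This happens by time $C\sqrt d$.

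We show that up to and including the stopping time,
$$\|\mathbf r_t\|_\infty=o(1),\qquad\|\mathbf r_t\|_2\le C(1+\sqrt{\nu d}).\tag{9}$$
The last step overshoots $B$ by at most $Cd^{-1/2}$. So (9) implies that the run stops because $\beta_t$ reaches $B$.

*The flow.* Here $\mathbf r_t=\int e\,dt$, so $\|\mathbf r_t\|_s\le Cd^{1/s-1/2}$. Since $r>2$ and $\|\cdot\|_\infty\le\|\cdot\|_r$, this proves (9).

*Algorithm (2).* There are at most $n=C\sqrt d/\delta t$ steps, and polynomially many samples. Each coordinate of $Y=I^{-1}(T-\bar T)$ has the form $Y_S=u\cdot(T-\bar T)$ with $\|u\|_\infty\le\|u\|_2\le C$. Lemma 9(a), on the segment between $\theta-cu$ and $\theta+cu$, gives $\mathbb Ee^{\pm cY_S}\le C$.

Clip each $Y_S$ at $\pm C\ln d$, with $C$ large. With probability at least $1-1/(2d)$, no sample of the run is affected. Clipping changes the mean of $\sum_i\hat w_iY_S(x^i)$ by at most $1/d$, which we absorb into $e$.

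Replacing one sample shifts the rank of each other sample by at most one. Since $w$ is monotone and bounded, the clipped sum changes by at most $C\ln d/N$. By the bounded differences inequality, its centered version $\eta_S$ is sub-Gaussian given the past, with variance parameter $C\ln^2d/N$. A union bound and the maximal Azuma inequality now give, with probability at least $1-1/(2d)$ and at all steps,
$$\|\eta\|_\infty\le C\ln^{3/2}d/\sqrt N,\qquad\Big\|\sum\delta t\,\eta\Big\|_\infty\le C\sqrt{n\,\delta t^2\ln^3d/N}\le C\sqrt\nu.$$
Since $\mathbf r_t=\sum\delta t\,(e+\eta)$ and $\nu\le1/\ln d$, we obtain (9).

*Algorithm (3).* The estimates on $\eta$ still hold. Put $v=\delta t\,I^{-1}\Delta$. Then
$$\|v\|_\infty\le\tau:=C\delta t\,(d^{-1/2}+\ln^{3/2}d/\sqrt N),\qquad n\tau^2\le C(d^{-1/2}+\nu).$$
The assumptions on $N/\delta t$ imply $d^{1/r}\tau=o(1)$ and $d^{1/r}(d^{-1/2}+\nu)=o(1)$ in both theorems.

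The new parameter is the value at $u=1$ of the solution of
$$\vartheta'(u)=I(\vartheta)^{-1}I(\theta)\,v,\qquad\vartheta(0)=\theta,$$
because $\bar T$ has constant derivative $\delta t\,\Delta$ along this curve. While $\|\vartheta-\theta\|_\infty\le2\tau$, Lemma 9 gives
$$\|\vartheta'-v\|_s\le C\tau\|v\|_s\le Cd^{1/s}\tau^2\qquad(s=2,r).$$
For $s=r$ this is $o(\tau)$, so the condition persists up to $u=1$. The step is thus well defined, and differs from $v$ by at most $Cd^{1/s}\tau^2$ in $\ell^s$. Over the run these differences total at most $Cd^{1/s}(d^{-1/2}+\nu)$. Hence (9) holds again.

*Conclusion.* In Theorem 4, (9) is (5). By Lemma 9(a), $\sigma(\theta^t)=(1+o(1))\,\sigma(-\beta_t\gamma)$. Together with $\lambda\sigma=\iota+o(1)$, this gives (6).

In Theorem 7, we have $\|\theta^t+\beta_t\gamma\|_1\le2K^2B\varepsilon d+o(d)$. It remains to use $\mathrm{KL}(P_\theta\|P_{\theta'})\le2\|\theta-\theta'\|_1$. The last assertion of that theorem is proved in the next subsection. ∎

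### B.4 Proof of Corollary 5 (Maximal Diversity)

Write $\theta=\theta^t$, $\beta=\beta_t$ and $\theta'=-\beta\gamma$. Taylor's formula for $\ln Z$ and Lemma 9(a) bound both $\mathrm{KL}(P_\theta\|G_\beta)$ and
$$\ln\sum_x\frac{G_\beta(x)^2}{P_\theta(x)}=\ln Z(2\theta'-\theta)+\ln Z(\theta)-2\ln Z(\theta')$$
by $C\|\theta-\theta'\|_2^2$. Statement 1 follows from (5) and the Cauchy–Schwarz inequality.

The other two statements use only the bound on the divergence. For every distribution $P$,
$$0\le\mathrm{KL}(P\|G_\beta)=\beta\,\mathbb E_Pg+\ln Z(\theta')-\operatorname{Ent}P.$$
Comparing this identity for $P$ and for $P_\theta$ gives statement 2. Statement 3 follows from $\ln Z(\theta')\ge-\beta\min g$ and $\operatorname{Ent}P_\theta\le d\ln2$. ∎

### B.5 Proof of Proposition 6 (Absence of Phase Transitions)

*High temperature.* Apply Lemma 10 at $\theta=0$, halve the resulting $\rho$, and take $KB\le\rho$.

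*Chains.* Group the variables into consecutive runs $y_1,\dots,y_n$ of length at most $K$, so that each term involves two consecutive runs. Under $G_\beta$ these form a Markov chain whose transition probabilities $Q_l(a,b)$ are at least some $\delta(K,B)>0$. For $\|z\|_\infty\le\rho$,
$$Z(-\beta\gamma+z)/Z(-\beta\gamma)=\mathbb E\prod_l\big(1+\epsilon_l(y_l,y_{l+1})\big),\qquad|\epsilon_l|\le C\rho.$$
Define $v_n=1$ and $v_l(a)=\sum_bQ_l(a,b)(1+\epsilon_l(a,b))v_{l+1}(b)$.

Suppose that, after division by a nonzero scalar, $v_{l+1}$ takes the value $1$ and its range has diameter at most $\delta/2$. Then the range of $v_l$ has diameter at most $(1-\delta)\delta/2+C\rho$, and its values have modulus at least $1-\delta/2-C\rho$. For small $\rho$ the ratio of these two numbers is at most $\delta/2$. So the property passes to $v_l$, and by induction $\mathbb Ev_1(y_1)\ne0$.

*Matchings.* We use three classical results. For the first two, see Rahman and Schmeisser (2002).

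- (Laguerre) For $0<b\le1$, the polynomial $\sum_k\binom nkb^{k(k-1)/2}u^k$ has only real negative zeros.
- (Grace–Walsh–Szegő) A symmetric multi-affine polynomial has no zero with all arguments in a given closed disc, provided it has none there with all arguments equal.
- (Asano contraction; Ruelle, 1971) Let $D\subset\mathbb C\setminus\{0\}$ be closed. If $a_0+a_1u_1+a_2u_2+a_3u_1u_2\ne0$ whenever $u_1,u_2\notin D$, then $a_0+a_3u\ne0$ for $u\notin-D\cdot D$.

Up to a nonzero factor, the perturbed partition function is
$$\sum_{F}\ \prod_{e\in F}\mu_e\prod_{\{e,e'\}\subset F,\ e\sim e'}b_{ee'},$$
where $F$ runs over sets of edges, $|\arg\mu_e|\le C\rho$, and $b_{ee'}=e^{-\beta p}(1+O(\rho))$. For a vertex $v$ with incident edges $E(v)$, put
$$\Pi_v(u)=\sum_{F\subset E(v)}\prod_{\{e,e'\}\subset F}b_{ee'}\prod_{e\in F}u_{v,e}.$$

At $\rho=0$, the diagonal of $\Pi_v$ is Laguerre's polynomial. Its zeros lie in a fixed compact interval of negative numbers. Choose a closed disc $D$ in the open left half-plane, with center $u_0$, containing this interval in its interior. The substitution $u=u_0+1/\zeta$ maps a closed disc onto the closure of the complement of $D$ in the Riemann sphere.

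By Grace–Walsh–Szegő, $\Pi_v(u_0+1/\zeta)\prod_e\zeta_e$ has no zero on the corresponding closed polydisc. By compactness this remains true for small $\rho$. So $\Pi_v\ne0$ when all its arguments lie outside $D$.

In $\prod_v\Pi_v$, contract the two variables of each edge. The result is the partition function, which is therefore nonzero when no $\mu_e$ lies in $-D\cdot D$. This set avoids a sector around the positive axis, which completes the proof for small $\rho$. ∎

### B.6 Proof of Theorem 8 (Two Distant Optima)

Notation in this subsection is local, and constants depend only on $q$. The symbol $\tilde O$ hides powers of $\ln d$. For a vector $\xi$, $\bar\xi$ is the mean of its entries and $\operatorname{osc}\xi=\max\xi_i-\min\xi_i$.

**Reduction.** Recode the bits as spins so that the optima are $\pm\mathbf 1$. Then $f$ is a decreasing function of $|V|$, where $V=\sum x_i$. For some $Q=Q_t\ge0$, the weight $W$ is a convex combination of $\mathbf 1_{|V|\ge Q}$ and $\mathbf 1_{|V|\ge Q+2}$.

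The model is a mixture of two product distributions proportional to $e^{\theta^\pm\cdot x}$, with weights $\pi_\pm$. Put $\ell=\ln(\pi_+/\pi_-)$. For a product distribution with parameter $\theta$, write
$$m_i=\tanh\theta_i,\quad v_i=1-m_i^2,\quad\mu=\sum m_i,\quad\sigma^2=\sum v_i,\quad U=\mathbb EW.$$
The function $U$ is symmetric and multi-affine in $m$. Subscripts on $U$ denote derivatives in $m$.

In the coordinates $(\ell,\theta^+,\theta^-)$ the Fisher matrix is diagonal, with entries $\pi_+\pi_-$ and $\pi_\pm v_i$. So the flow is
$$\dot\theta_i^\pm=U_i(\theta^\pm),\qquad\dot\ell=U(\theta^+)-U(\theta^-),\qquad\pi_+U(\theta^+)+\pi_-U(\theta^-)=q.\tag{10}$$

Initially the two parameters are $\pm G/(4\sqrt d)+G'/(20d)$, with $G,G'$ independent standard Gaussian vectors. Since $W$ is even, changing the sign of one component preserves (10). We change the sign of exactly one component, and choose the labels suitably. Then $\theta^\pm(0)$ are the endpoints of the segment
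$$\theta^\kappa(0)=G/(4\sqrt d)+\kappa G'/(20d),\qquad-1\le\kappa\le1,$$
with $\sum G_i>0$ and $\sum G'_i>0$. If both components now converge to $\mathbf 1$, the original ones converge to opposite optima.

With probability $1-o(1)$, all entries of $G$ and $G'$ are at most $\ln d$ in size, and both sums lie in $[\sqrt d/\ln d,\sqrt d\ln d]$. Assume this. The choice of $b$ gives
$$\ell(0)=\sum_i(\ln\cosh\theta_i^+-\ln\cosh\theta_i^-)=o(1).$$

Let $\theta^\kappa$ solve $\dot\theta_i=U_i(\theta)$, with the weight $W_t$ of the true flow. The tangent vector $\xi=\partial_\kappa\theta^\kappa$ satisfies $\dot\xi_i=\sum_{j\ne i}U_{ij}v_j\xi_j$.

**Step 1: basic estimates.** For $0\le k\le3$ and distinct indices, we have $|U_{i_1\dots i_k}|\le1$. For $\sigma\ge1$,
$$\sigma^kU_{i_1\dots i_k}=\Phi^{(k)}(z)+(-1)^k\Phi^{(k)}(z')+O(1/\sigma),\qquad z=\frac{\mu-Q}\sigma,\quad z'=\frac{-\mu-Q}\sigma.\tag{11}$$
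For $k=0$ this is the Berry–Esseen theorem. For $k\ge1$ the derivative is a $(k-1)$-th difference of point probabilities of a sum of independent spins. On $[-\pi/2,\pi/2]$, the centered characteristic function of this sum differs from $e^{-\sigma^2\omega^2/2}$ by at most $C(\sigma^2|\omega|^3+\omega^2)e^{-c\sigma^2\omega^2}$. Fourier inversion then gives (11).

Symmetry and multi-affinity give
$$U_i-U_j=(m_j-m_i)U_{ij},\qquad U_{ij}-U_{ik}=(m_k-m_j)U_{ijk}.$$
While $\operatorname{osc}\theta\le1$, we have $v_i\asymp\sigma^2/d$ and $\operatorname{osc}m\le C(\sigma^2/d)\operatorname{osc}\theta$. Hence
$$\tfrac d{dt}\operatorname{osc}\theta\le Cd^{-1}\min(1,\sigma^2)\operatorname{osc}\theta.$$
It follows that $\operatorname{osc}\theta=\tilde O(d^{-1/2})$ as long as $\int\min(1,\sigma^2)\,dt\le d$. This covers all uses below.

Differentiating the identity for $U_i-U_j$ in $\kappa$ gives
$$\tfrac d{dt}\operatorname{osc}\xi\le\tilde O(1/d)\,\|\xi\|_\infty.\tag{12}$$
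Next put $A_j=v_j\sum_{i\ne j}U_{ij}$, so that $\frac d{dt}\bar\xi=\frac1d\sum A_j\xi_j$. Use the identity for $U_{ij}-U_{ik}$ and the bound $\operatorname{osc}\ln v\le2\|m\|_\infty\operatorname{osc}\theta$. For $\sigma\ge1$ they give
$$\operatorname{osc}A=\tilde O(\|m\|_\infty d^{-1/2}+d^{-1}),\qquad\tfrac d{dt}\bar\xi=\bar A\bar\xi+O(\operatorname{osc}A\cdot\operatorname{osc}\xi).\tag{13}$$
By (11), $\bar A=\Phi''(z)+\Phi''(z')+O(1/\sigma)+o(1)$.

**Step 2: convergence of one component.** Let $z_q=\Phi^{-1}(q)$, which is nonzero. By (11), we can fix $\eta$ small and $M$ large so that the conditions $|U-q|\le\eta$, $\mu/\sigma\ge M/2$ and $\sigma\ge M$ imply
$$\sigma U_i\ge c,\qquad|\bar A+z_q\phi(z_q)|\le\tfrac12|z_q|\phi(z_q).\tag{14}$$

*Claim.* Suppose that a solution has $\mu\ge M\sqrt d/2$ at some time $t\le\ln^2d$. As long as $|U-q|\le\eta$ from then on, $\mu$ is nondecreasing, $\sigma$ reaches $M$ at a time $t_2\le C\sqrt d$, and afterwards $\sigma^2\le Ce^{-c(t-t_2)}$.

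Until $t_2$, all $\theta_i$ increase at rate at least $c/\sigma$, and $\sigma\asymp\sqrt d\,e^{-\bar\theta}$. This gives the bound on $t_2$.

After $t_2$, let $n$ be the number of negative spins. Then $\bar n=\mathbb En\asymp\sigma^2$ and $\frac d{dt}\bar n=\operatorname{Cov}(n,W)$. As a function $W_n$ of $n$, the weight is non-increasing for $n\le d/2$. Replace it by $\tilde W_n=W_{\min(n,\lfloor d/2\rfloor)}$. This changes the covariance by $o(\bar n)$, since $P(n>d/2)\le e^{-d}\bar n$ while $\bar n\le C$.

Write the covariance using two independent copies of $n$, and keep only the terms where one copy is $0$:
$$\operatorname{Cov}(n,\tilde W)\le-P(n=0)\,\mathbb E[W_0-\tilde W_n]\le-c\,\mathbb E[W_0-\tilde W_n].$$
If $W_0=1$, the last expectation is at least $1-q-\eta$. If $W_0<1$, then $\tilde W_n=0$ for $n\ge1$ and $W_0\ge q$, so it is at least $qP(n\ge1)$. In both cases $\frac d{dt}\bar n\le-c\bar n$, which proves the claim.

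**Step 3: leaving the uniform distribution.** For $t\le\ln^2d$, (11) gives $\|\theta\|_\infty=\tilde O(d^{-1/2})$, so $\operatorname{osc}A=\tilde O(1/d)$. Put
$$s=\sqrt d\,\bar\theta,\qquad k=Q/\sqrt d,\qquad u(s)=\Phi(s-k)+\Phi(-s-k).$$
Up to errors $\tilde O(d^{-1/2})$, we have $U=u(s)$, $\dot s=u'(s)$ and $\bar A=u''(s)$.

Since $s(0)$ is itself of order $d^{-1/2}$, we need a relative estimate. Evenness gives $U_i(0)=0$, so $\frac d{dt}\bar\theta=\int_0^1\frac1d\sum_jA_j(\tau\theta)\theta_j\,d\tau$. Thus
$$\dot s=u'(s)+\tilde O(d^{-1/2})\,s+\tilde O(1/d).$$

Suppose that for all $\kappa$ we have $s(0)/2\le s\le M+1$ and the cone condition $\operatorname{osc}\xi\le d^{3/4}\bar\xi$. Both hold initially. The last equation of (10) keeps $k$ in a compact subset of $(0,\infty)$. Hence $u'(s)/s\ge c$ and $|u''(s)-u'(s)/s|\le Cs^2$. With (13), this gives
$$\tfrac d{dt}\ln s\ge c,\qquad\tfrac d{dt}\ln(\bar\xi/s)=O(s^2)+\tilde O(d^{-1/4}).$$

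So $s$ grows exponentially, and $\bar\xi/s$ stays within a constant factor of its initial value. That value is $1/d$ up to powers of $\ln d$. By (12) the cone condition persists. Moreover $\partial_\kappa\ln s=\tilde O(d^{-1/2})$.

We conclude that at a time $t_1=O(\ln d)$, for all $\kappa$,
$$s=M+o(1),\qquad\bar\xi\ge d^{-1.1},\qquad\|\xi\|_\infty=\tilde O(1/d),\qquad\ell=o(1).$$

**Step 4: the case $q>1/2$.** Suppose that $\|\xi\|_\infty\le d^{-0.9}$ for all $\kappa$ on an interval starting at $t_1$. Then
$$|\partial_\kappa U|=\Big|\sum v_iU_i\xi_i\Big|\le C\sigma\|\xi\|_\infty=o(1).$$
So $U=q+o(1)$ for all $\kappa$, and Step 2 applies to each $\theta^\kappa$.

On $[t_1,t_2]$, (14) gives $\bar A\le-c$. By (12) and (13),
$$\operatorname{osc}\xi=\tilde O(1/d),\qquad|\bar\xi|=\tilde O\big(d^{-1}e^{-c(t-t_1)}+d^{-3/2}\big).$$
The numbers $v_iU_i$ are $O(\sigma/d)$ and differ from each other by $\tilde O(\sigma d^{-3/2})$. Therefore
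$$|\partial_\kappa U|=\tilde O\big(d^{-1/2}e^{-c(t-t_1)}+d^{-1}\big),$$
and its integral over $[t_1,t_2]$ is $o(1)$.

After $t_2$, both $\|\dot\xi\|_\infty$ and $|\partial_\kappa U|$ are at most $\sigma^2\|\xi\|_\infty$, and $\sigma^2$ has bounded integral. So $\|\xi\|_\infty=\tilde O(1/d)$ throughout, and our supposition holds for all time.

Both components thus converge to $\mathbf 1$. Since $\dot\ell=\int_{-1}^1\partial_\kappa U\,d\kappa$, the log-odds $\ell$ converges to a limit that is $o(1)$. This proves statement 1.

**Step 5: the case $q<1/2$.** After $t_1$, and while $s^+-s^-\le\eta$, we have $|U-q|\le\eta$ for all $\kappa$. So (14) gives $\bar A\ge c$. By (12) and (13), the cone condition persists and $\bar\xi$ grows exponentially. The gap $s^+-s^-$ therefore reaches $\eta$ at a time $O(\ln d)$.

We show that it then grows linearly until $t_3=\ln^2d$. The function $u$ is nondecreasing on $[0,\infty)$. So, while the gap is nonnegative, $s^\pm\ge M-1$ and $\ell\ge-o(1)$. Put $z_\pm=s^\pm-k$. The last equation of (10) gives
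$$\Phi(z_+)+\Phi(z_-)\le2q+o(1)<1,\qquad\Phi(z_+)\ge q/2-o(1).$$
Hence $z_+$ is bounded and $z_-\le-z_+-c$. If the gap is at least $\eta$, then also $z_-\le z_+-\eta$, so $|z_-|\ge|z_+|+c$. Using $\phi(s^++k)\le\phi(s^-+k)$, we get
$$\tfrac d{dt}(s^+-s^-)\ge\phi(z_+)-\phi(z_-)-o(1)\ge c.$$
Once the gap exceeds a large constant, $\dot\ell\ge c$ as well. At time $t_3$ we therefore have
$$\ell\ge c\ln^2d,\qquad\mu^+-|\mu^-|\ge c\sqrt d\ln^2d,\qquad|\mu^-|=\tilde O(\sqrt d).$$

From now on, as long as $\ell\ge\ln d$, we have $U(\theta^+)=q+o(1)$, so Step 2 applies to $\theta^+$. Chebyshev's inequality gives $Q\ge\mu^+-C\sigma^+-2$. For the other component, Hoeffding's inequality and the Cauchy–Schwarz inequality give, while $Q\ge|\mu^-|$,
$$U(\theta^-)\le2e^{-(Q-|\mu^-|)^2/2d},\qquad|\dot\mu^-|=|\operatorname{Cov}(V,W)|\le\sqrt{d\,U(\theta^-)}.$$

On $[t_3,d]$ these bounds show that $\mu^-$ moves by $o(1)$ and that $\dot\ell\ge q/2$. From time $d$ on, $Q\ge d-C$. Then $U(\theta^-)\le e^{-d/4}$ while $|\mu^-|\le d/4$. This condition therefore lasts until time $e^{d/10}$, and $\dot\ell\ge q/2$ until then.

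At all later times, $U(\theta^-)\le W_0$ and $U(\theta^+)\ge W_0(1-\bar n^+)$. So $\dot\ell\ge-\bar n^+$, whose integral is bounded by Step 2. Hence $\ell\ge e^{d/20}$ forever after, and the condition $\ell\ge\ln d$ never fails.

The leading component converges to one optimum. It gives the opposite optimum probability at most $e^{-cd}$ at all times, because $\mu^+\ge-o(1)$. The other component gives each optimum probability at most $e^{-cd}$ until time $e^{d/10}$, because $|\mu^-|\le d/4$. After that time its total mass is at most $\exp(-e^{d/20})$. This proves statement 2. ∎
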